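# Sharp Error Bounds and Convergence of Frequency-limited Pseudo-optimal $\mathcal H_2$-Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Summary.** Zulfiqar, Sreeram, and Du proved, for simple poles, that the error of frequency-limited pseudo-optimal model order reduction cannot increase when interpolation data is added. We determine how large this error is and when it tends to zero. The system is stable, poles may be repeated, and the frequency region is any finite union of bounded intervals. For arbitrary tangential data, we give an exact error formula in terms of a standard pseudo-optimal reduction of an explicit system of the same order. The error in the frequency-limited Gramian lies between $1/2$ and $1$ times the Gramian error of that standard reduction, and both constants are sharp. For block data, we bound the error from both sides by a Blaschke-type product. Finally, convergence is decided by an explicit series in the interpolation points. If it diverges, the error tends to zero for every stable system. This holds for block data and, when the points are distinct, for almost every choice of tangential directions. If it converges, no choice of directions has this property.

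**Keywords:** $\mathcal H_2$-norm, limited frequency interval, pseudo-optimal, error bound, convergence

## 1 Introduction

Model order reduction (MOR) replaces a large dynamical model with a reduced-order model (ROM) that is cheaper to simulate. Often the ROM has to be accurate only over certain frequencies. Gawronski and Juang [6] introduced frequency-limited Gramians for this purpose, and their low-rank computation is treated in [3].

Interpolatory methods are the main alternative to balancing, and they lead to $\mathcal H_2$-optimal ROMs [7]. The pseudo-optimal rational Krylov (PORK) algorithm [18] enforces part of the optimality conditions without iteration. Cumulative reduction (CURE) [11] applies it step by step. Over the whole frequency axis, the error of these methods has an exact all-pass factorization. The convergence of the closely related alternating direction implicit (ADI) iteration is governed by the non-Blaschke condition; see [10].

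Less is known for limited frequency regions. Optimality conditions are given in [13, 16], and frequency-limited PORK (FLPORK) is introduced in [21]. Theorem 1 of Zulfiqar, Sreeram, and Du [20] assumes simple poles. It identifies the Gramian-based conditions met by FLPORK with interpolation conditions, and it shows that the error is monotone under nested data. Their cumulative algorithm FLCURE rests on this result. Later work studies the limits of oblique projection [22] and an ADI method with shifts on the imaginary axis [19]. To our knowledge, neither a two-sided estimate of the FLPORK error nor a convergence criterion for FLCURE is available. Monotonicity alone is not enough, since the error can decrease to a positive limit (Example 2).

In this paper, we first give an exact formula and sharp bounds for the error of FLPORK with arbitrary data (Theorem 1). We then characterize the nested data for which FLCURE converges on all stable systems, and we show that the upper bound is asymptotically exact for such data (Theorem 2). For block data, we quantify the decay between any two steps (Theorem 3). Lastly, we give a criterion in the interpolation points alone. It is necessary for all directions, and it is sufficient for block data and for generic directions at distinct points (Theorem 4).

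Several of our tools are classical. The scalar one-interval case of the criterion is equivalent to a closure theorem for partial fractions in [2]. Transferring rational approximation on an interval to a Hardy space, up to constants, is a known use of the Faber transform [12], and conformal maps are used for MOR in [4, 5]. Our norm identity is a state-space relative of the diagonalization of the finite Hilbert transform [8, 15]. The map $\varphi$ below is a Möbius transform of the Ahlfors function of a linear set [14], and the correction of periods by harmonic measures is standard; see [17]. The contribution here is the error theory with sharp constants and the treatment of tangential data on several intervals.

## 2 Preliminaries

A *stable system* is $H(s)=C(sI-A)^{-1}B$ with $A\in\mathbb C^{n\times n}$ Hurwitz, $B\in\mathbb C^{n\times m}$, and $C\in\mathbb C^{p\times n}$. We write $\mathbb C_\pm$ for the open right and left half-planes, $\preceq$ for the Loewner order, and $c$ for a row vector. Roots and logarithms are principal. Throughout,
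$$\Omega=\bigcup_{l=1}^N[\omega_l^-,\omega_l^+],\qquad \omega_1^-<\omega_1^+<\dots<\omega_N^-<\omega_N^+,\qquad \mathcal D=\mathbb C\setminus j\Omega .$$
The setting of [20] is $\Omega=[-\omega_2,-\omega_1]\cup[\omega_1,\omega_2]$. Define
$$\|H\|_\Omega^2=\frac1{2\pi}\int_\Omega\|H(j\nu)\|_F^2\,d\nu,\qquad \mathscr F(s)=\frac1{2\pi}\int_\Omega\frac{d\nu}{j\nu-s}.$$
The frequency-limited Gramian $P_\Omega=\frac1{2\pi}\int_\Omega(j\nu I-A)^{-1}BB^*(j\nu I-A)^{-*}d\nu$ solves
$$AP_\Omega+P_\Omega A^*+\mathscr F(A)BB^*+BB^*\mathscr F(A)^*=0.\tag{1}$$

### 2.1 Interpolation Data and the Optimality Condition

By *interpolation data* we mean a controllable pair $(A_r,B_r)$ with $A_r$ Hurwitz. In [20], this is the pair $(-S_r^T,-L_r^T)$. If $\mu_i$ are the eigenvalues of $A_r$, the interpolation points are $\sigma_i=-\bar\mu_i$. The data determines the space of rows
$$\mathcal M=\{c(sI-A_r)^{-1}B_r:\ c\in\mathbb C^{1\times r}\}.$$
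For distinct points with directions $b_i\ne0$, this space is spanned by the functions $b_i^*/(s-\mu_i)$. For *block data* on $\sigma_1,\dots,\sigma_k$, where repetitions are allowed, it consists of all strictly proper rows with denominator $\prod_{i\le k}(s-\mu_i)$. When $m=1$, all data is block data.

Partition the frequency-limited Gramian of $\big(A\oplus A_r,\left[\begin{smallmatrix}B\\B_r\end{smallmatrix}\right]\big)$ into diagonal blocks $P_\Omega$, $P_{r,\Omega}$ and an upper right block $\hat P_\Omega$. Controllability gives $P_{r,\Omega}\succ0$. The optimality condition for $C_r$ in $H_r(s)=C_r(sI-A_r)^{-1}B_r$ is
$$C\hat P_\Omega=C_rP_{r,\Omega}.\tag{2}$$

### 2.2 Literature Review

#### 2.2.1 FLPORK [21] and FLCURE [20]

FLPORK returns the ROM defined by (2) and the approximate Gramian $\hat P_\Omega P_{r,\Omega}^{-1}\hat P_\Omega^*$. We denote their errors by
$$\varepsilon=\|H-H_r\|_\Omega,\qquad X=P_\Omega-\hat P_\Omega P_{r,\Omega}^{-1}\hat P_\Omega^* .$$
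Since (2) is the normal equation of a least-squares problem,
$$cXc^*=\min_{G\in\mathcal M}\|c(sI-A)^{-1}B-G\|_\Omega^2,\qquad \varepsilon^2=\operatorname{tr}(CXC^*).\tag{3}$$
FLCURE produces the same approximations recursively for *nested* data $\mathcal M_1\subset\mathcal M_2\subset\cdots$. We treat the $V$-type algorithms. The $W$-type results follow by transposing $H$.

#### 2.2.2 PORK [18] and CURE [11]

PORK is the same construction with $\Omega$ replaced by $\mathbb R$, and (3) holds for it as well. With the standard Gramian blocks $\hat P$ and $P_r$, its error factorizes as
$$\begin{gathered}H(s)-H_r(s)=C(sI-A)^{-1}B_\perp\Theta(s),\\ B_\perp=B-\hat PP_r^{-1}B_r,\qquad \Theta(s)=I-B_r^*P_r^{-1}(sI-A_r)^{-1}B_r .\end{gathered}\tag{4}$$
The function $\Theta$ is unitary on $j\mathbb R$ and contractive on $\mathbb C_+$. It is invertible on $\mathbb C_+$ except at the interpolation points. The Gramian error of PORK is the standard Gramian of $(A,B_\perp)$.

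We also use that $\mathcal M^\perp=\{G\Theta:G\in\mathcal H_2\}$ in the row-valued space $\mathcal H_2$. The inclusion $\subset$ follows from (4) and the density of rational functions. The reverse inclusion holds because, on $j\mathbb R$, the product $(sI-A_r)^{-1}B_r\Theta(s)^*$ equals the antistable function $P_r(sI+A_r^*)^{-1}P_r^{-1}B_r$.

## 3 Error of FLPORK

This section relates FLPORK to PORK for a transformed system. Define
$$\rho(s)=\prod_{l=1}^N\frac{s-j\omega_l^+}{s-j\omega_l^-}=1-\sum_{l=1}^N\frac{j\gamma_l}{s-j\omega_l^-},\qquad \gamma_l=(\omega_l^+-\omega_l^-)\prod_{l'\ne l}\frac{\omega_l^--\omega_{l'}^+}{\omega_l^--\omega_{l'}^-}>0.\tag{5}$$
Then $\operatorname{Im}\rho(s)=-\operatorname{Re}s\sum_l\gamma_l|s-j\omega_l^-|^{-2}$, and $\rho>0$ on $j\mathbb R\setminus j\Omega$. Hence
$$\varphi(s)=\rho(s)^{1/2}=e^{\pi j\mathscr F(s)},\qquad \eta_l(s)=\sqrt{\frac{\gamma_l}2}\,\frac{\varphi(s)^{-1/2}}{s-j\omega_l^-}$$
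are holomorphic on $\mathcal D$. The function $\varphi$ maps $\mathcal D$ into $\mathbb C_+$ and maps $\mathbb C_-$ into the open first quadrant. The *transformed system* is
$$\tilde H(s)=C(sI-\tilde A)^{-1}\tilde B,\qquad \tilde A=-\varphi(A),\qquad \tilde B=\begin{bmatrix}\eta_1(A)B&\cdots&\eta_N(A)B\end{bmatrix}.\tag{6}$$
It is stable and has $n$ states and $Nm$ inputs. Let $\tilde h(t)=Ce^{\tilde At}\tilde B$. We identify $\mathcal H_2$ with $L^2(0,\infty)$ by the Laplace transform.

Transform $(A_r,B_r)$ in the same way. The pair $(\tilde A_r,\tilde B_r)$ is controllable by part 1 below. Apply PORK to $\tilde H$ with this data. We denote its row space, all-pass factor, and Gramian error by $\tilde{\mathcal M}$, $\Theta$, and $\tilde X$. Its error system is $\tilde E$, with impulse response $\tilde e$ and norm $\tilde\varepsilon=\|\tilde E\|_{\mathcal H_2}$. Thus $\tilde e=\Pi\tilde h$, where $\Pi$ projects each row orthogonally onto $\tilde{\mathcal M}^\perp$.

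Lastly, let $\mathcal C$ be the Carleman operator, acting entrywise by
$$(\mathcal Cy)(t)=\frac1\pi\int_0^\infty\frac{y(t')}{t+t'}\,dt' .$$
The unitary Mellin transform $y\mapsto(2\pi)^{-1/2}\int_0^\infty y(t)t^{-1/2-j\xi}dt$ turns $\mathcal C$ into multiplication by $1/\cosh\pi\xi$. In particular, $0\preceq\mathcal C\preceq I$.

**Theorem 1.** *For every stable system and all interpolation data, the following hold.*

1. *We have*
$$\|H\|_\Omega^2=\langle(I+\mathcal C)^{-1}\tilde h,\tilde h\rangle .\tag{7}$$
*The map $H\mapsto\tilde H$ is well defined and linear. The images of the single-output stable systems are dense in $\mathcal H_2^{1\times Nm}$.*

2. *The error of FLPORK is given by $\varepsilon^2=\langle(I+\Pi\mathcal C\Pi)^{-1}\tilde e,\tilde e\rangle$. If $\tilde\varepsilon\neq0$, then*
$$\frac1{1+\delta}\le\frac{\varepsilon^2}{\tilde\varepsilon^2}\le1-\frac\delta2,\qquad \delta=\frac1{\pi\tilde\varepsilon^2}\int_0^\infty\|\tilde E(x)\|_F^2\,dx\in[0,1].\tag{8}$$

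3. *The Gramian error and the ROM error satisfy*
$$\tfrac12\tilde X\preceq X\preceq\tilde X,\qquad \tilde\varepsilon/\sqrt2\le\varepsilon\le\tilde\varepsilon.\tag{9}$$

4. *For each fixed $\Omega$ and fixed data, the ratio $\varepsilon^2/\tilde\varepsilon^2$ has infimum $1/2$ and supremum $1$ over the single-output stable systems with $\tilde\varepsilon\neq0$.*

*Proof.*

**1.** Both sides of (7) are continuous in $A$, so we may assume that $A$ is diagonalizable. If $H=\sum_iR_i/(s-\lambda_i)$, then
$$\tilde h(t)=\sum_ie^{-\varphi(\lambda_i)t}\begin{bmatrix}\eta_1(\lambda_i)R_i&\cdots&\eta_N(\lambda_i)R_i\end{bmatrix}.$$
It is therefore enough to compare the terms of (7) that belong to two poles $\lambda,\mu\in\mathbb C_-$. Put
$$u=\varphi(\lambda),\qquad v=\overline{\varphi(\mu)},\qquad \theta=\log u-\log v,\qquad \Sigma=\sum_l\eta_l(\lambda)\overline{\eta_l(\mu)}.$$
Then $\theta=\pi j\big(\mathscr F(\lambda)+\overline{\mathscr F(\mu)}\big)$ and $0<\operatorname{Im}\theta<\pi$. The partial fractions in (5) give
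$$u^2-v^2=-2j(\lambda+\bar\mu)\sqrt u\sqrt v\,\Sigma.\tag{10}$$
Hence the term on the left side of (7) is
$$\frac1{2\pi}\int_\Omega\frac{d\nu}{(j\nu-\lambda)\overline{(j\nu-\mu)}}=-\frac{\mathscr F(\lambda)+\overline{\mathscr F(\mu)}}{\lambda+\bar\mu}=\frac{2\theta\sqrt u\sqrt v}{\pi(u^2-v^2)}\,\Sigma .$$
The Mellin transform of $e^{-ut}$ is $(2\pi)^{-1/2}\Gamma(\frac12-j\xi)u^{-1/2+j\xi}$, and $|\Gamma(\frac12-j\xi)|^2=\pi/\cosh\pi\xi$. Hence the term on the right side is
$$\Sigma\,\langle(I+\mathcal C)^{-1}e^{-ut},e^{-\bar vt}\rangle=\frac{\Sigma}{2\sqrt u\sqrt v}\int_{\mathbb R}\frac{e^{j\theta\xi}\,d\xi}{1+\cosh\pi\xi}=\frac{\Sigma}{2\sqrt u\sqrt v}\cdot\frac{2\theta}{\pi\sinh\theta}.$$
The two terms agree because $\sinh\theta=(u^2-v^2)/(2uv)$. This proves (7).

The construction (6) respects parallel connection, and (7) shows that $\tilde H=0$ exactly when $H=0$. So $H\mapsto\tilde H$ is well defined, linear, and injective. Injectivity gives the controllability of $(\tilde A_r,\tilde B_r)$.

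For density, it suffices to treat $m=1$. Suppose that $y\in L^2((0,\infty);\mathbb C^N)$ satisfies $\int_0^\infty\tilde hy\,dt=0$ for all $H=1/(s-\lambda)$. Its Laplace transform $Y$ then satisfies
$$\sum_l\frac{\sqrt{\gamma_l}}{\lambda-j\omega_l^-}\,Y_l(\varphi(\lambda))=0,\qquad\lambda\in\mathbb C_-.$$
For all but finitely many $w$ in the open first quadrant, the equation $\rho(\lambda)=w^2$ has $N$ distinct roots, all in $\mathbb C_-$. Cauchy matrices are nonsingular, so $Y(w)=0$. Thus $y=0$.

**2.** We argue row by row. By (3) and (7),
$$\varepsilon^2=\min_{q\in\tilde{\mathcal M}}\langle(I+\mathcal C)^{-1}(\tilde e-q),\tilde e-q\rangle .$$
At the minimizer, $y=(I+\mathcal C)^{-1}(\tilde e-q)$ is orthogonal to $\tilde{\mathcal M}$. So the minimum is $\langle y,\tilde e\rangle$. Applying $\Pi$ to $(I+\mathcal C)y=\tilde e-q$ gives $(I+\Pi\mathcal C\Pi)y=\tilde e$, which proves the formula.

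Since $1/(t+t')=\int_0^\infty e^{-x(t+t')}dx$, we have $\langle\Pi\mathcal C\Pi\tilde e,\tilde e\rangle=\delta\tilde\varepsilon^2$. By the spectral theorem, $\varepsilon^2/\tilde\varepsilon^2$ is the integral of $1/(1+x)$ against a probability measure on $[0,1]$ with mean $\delta$. Jensen's inequality and $1/(1+x)\le1-x/2$ give (8).

**3.** Part 2 gives $\tilde\varepsilon^2/2\le\varepsilon^2\le\tilde\varepsilon^2$. Applying this with $C$ replaced by an arbitrary row $c$ gives the matrix inequalities.

**4.** Let $0<\tau<1$. The rows whose Mellin transforms are supported where $1/\cosh\pi\xi\le\tau$ form an infinite-dimensional space. This space contains a unit vector $y$ orthogonal to the finite-dimensional space $\tilde{\mathcal M}$. By part 1, we can make $\tilde h$, and hence $\tilde e=\Pi\tilde h$, arbitrarily close to $y$. So $\delta$ can be arbitrarily close to $0$. The set where $1/\cosh\pi\xi\ge1-\tau$ gives, in the same way, values of $\delta$ arbitrarily close to $1$. The claim follows from (8). ∎

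**Remark 1.** The two bounds in (8) differ by a factor of at most $9/8$. The constants in (9) do not depend on $n$, $r$, $m$, $\Omega$, or the nonnormality of $A$.

**Remark 2.** If $\Omega=-\Omega$ and the data is real, part 4 also holds within real systems. Indeed, (10) gives
$$\frac{\Sigma}{u+v}=-\frac{\sin\frac\pi2\big(\mathscr F(\lambda)+\overline{\mathscr F(\mu)}\big)}{\lambda+\bar\mu}.$$
With $\Phi=\frac\pi2\mathscr F(A)$, the standard Gramian $\tilde P$ of $(\tilde A,\tilde B)$ therefore solves
$$A\tilde P+\tilde PA^*+(\sin\Phi)BB^*(\cos\Phi)^*+(\cos\Phi)BB^*(\sin\Phi)^*=0 .$$
Applied to the joint pair of Section 2.1, this shows that $\tilde X$, like $X$, is real for real $(A,B)$. Every single-output system has a realization with real $(A,B)$ and complex $c$. The extreme values of $cXc^*/c\tilde Xc^*$ are then attained at real $c$.

The equivalence and monotonicity statements of [20] also hold without simple poles. For symmetric $\Omega$, partial fractions show that the function $T_\Omega$ used there is
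$$T_\Omega(s)=\frac1{2\pi}\int_\Omega\frac{H(j\nu)}{s-j\nu}\,d\nu .$$
We take this as the definition and define $T_{r,\Omega}$ from $H_r$ in the same way.

**Proposition 1.** *A matrix $C_r$ satisfies (2) if and only if $\big(T_\Omega(s)-T_{r,\Omega}(s)\big)B_r^*(sI+A_r^*)^{-1}$ has no pole in $\mathbb C_+$. Enlarging $\mathcal M$ cannot increase $X$ in the Loewner order.*

*Proof.* Let $R=C\hat P_\Omega-C_rP_{r,\Omega}$. Multiply the identity
$$\Big(\frac{I}{s-j\nu}-(j\nu I-A_r)^{-*}\Big)(sI+A_r^*)^{-1}=-\frac{(j\nu I-A_r)^{-*}}{s-j\nu}$$
from the left by $(H-H_r)(j\nu)B_r^*$ and integrate over $\Omega$. This shows that the function in the statement differs from $R(sI+A_r^*)^{-1}$ by a function holomorphic in $\mathbb C_+$. The strictly proper function $R(sI+A_r^*)^{-1}$ has no pole there exactly when $R=0$. The last claim follows from (3). ∎

## 4 Convergence of FLCURE

We now consider nested data and attach the index $k$ to the quantities of step $k$, with $X_0=P_\Omega$. We call the data *complete* if $\varepsilon_k\to0$ for every stable system with $m$ inputs. Equivalently, $X_k\to0$ for every $(A,B)$ with $A$ Hurwitz. Note that $\Theta_k$ depends only on $\Omega$ and the data.

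**Theorem 2.** *For arbitrary nested data, the following hold.*

1. *The data is complete if and only if the $Nm\times Nm$ matrices $\Theta_k(1)$ tend to zero.*
2. *If the data is complete, then for every stable system there are numbers $\tau_k\to0$ such that $(1+\tau_k)^{-1}\tilde X_k\preceq X_k\preceq\tilde X_k$.*

*Proof.*

**1.** The projectors $\Pi_k$ converge strongly to the projector $\Pi_\infty$ onto $\bigcap_k\tilde{\mathcal M}_k^\perp$. By parts 1 and 3 of Theorem 1, completeness means $\Pi_\infty=0$. For $w\in\mathbb C_+$, apply (4) to the pair $(-\bar wI,I)$ with the transformed data. This gives $B_\perp=\Theta_k(w)^*$, so
$$\Big\|\Pi_k\frac c{s+\bar w}\Big\|_{\mathcal H_2}^2=\frac{\|c\,\Theta_k(w)^*\|^2}{2\operatorname{Re}w}.$$
Thus completeness implies $\Theta_k(w)\to0$ for all $w\in\mathbb C_+$.

Conversely, let $\Theta_k(1)\to0$ and $G\in\operatorname{Ran}\Pi_\infty$. Then $G$ is orthogonal to every $c/(s+1)$, so $G(1)=0$. Write $G=G_k\Theta_k$ with $G_k\in\mathcal H_2$. The transformed interpolation points $\overline{\varphi(\mu_i)}$ are not real, so $\Theta_k(1)$ is invertible and $G_k(1)=0$. Hence $G_k/(s-1)\in\mathcal H_2$ for all $k$, and $G/(s-1)\in\operatorname{Ran}\Pi_\infty$. Repeating the argument shows that $G$ vanishes to infinite order at $1$. So $G=0$.

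**2.** The strictly proper rows with denominator $\det(sI-\tilde A)$ form a finite-dimensional space. So there is a constant $\alpha$ such that $\|G(x)\|\le\alpha\|G\|_{\mathcal H_2}/(1+x)$ for all $G$ in this space and all $x\ge0$. For any output row $c$, (4) gives $\tilde E_k=G\Theta_k$ with $G$ in this space and $\|G\|_{\mathcal H_2}=\tilde\varepsilon_k$. Therefore
$$\delta_k\le\tau_k:=\frac{\alpha^2}\pi\int_0^\infty\frac{\|\Theta_k(x)\|^2}{(1+x)^2}\,dx .$$
The number $\tau_k$ does not depend on $c$, and it tends to zero by dominated convergence. Now use (8). ∎

### 4.1 Rate of Decay for Block Data

Explicit statements are easiest to derive from a dual form of (3). Let $\mathcal K$ be the space of holomorphic functions $f:\mathcal D\to\mathbb C^m$ whose restrictions to $\mathbb C_-$ and $\mathbb C_+$ lie in the Hardy spaces $H^2(\mathbb C_\mp)$. With $f_\mp$ the corresponding boundary values, set
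$$\|f\|_{\mathcal K}^2=\frac1{2\pi}\int_{\mathbb R}\big(\|f_-(j\nu)\|^2+\|f_+(j\nu)\|^2\big)d\nu .$$
Let $g$ be the Green function of $\mathcal D\cup\{\infty\}$.

**Proposition 2.**

1. *The formula $f(s)=\frac1{2\pi}\int_\Omega\frac{y(\nu)}{j\nu-s}d\nu$ maps $L^2(\Omega,\frac{d\nu}{2\pi};\mathbb C^m)$ isometrically onto $\mathcal K$. Moreover,*
$$\|f\|_{\mathcal K}^2\le2\cdot\frac1{2\pi}\int_\Omega\big(\|f_-\|^2+\|f_+\|^2\big)d\nu.\tag{11}$$
2. *For each $f\in\mathcal K$, there is a bounded scalar holomorphic function $\chi\not\equiv0$ on $\mathcal D$ such that $\chi f$ is bounded.*
3. *There is $\kappa\ge1$, depending only on $\Omega$, such that every finite list of points $\mu_i\in\mathbb C_-$ admits a holomorphic function $\beta$ on $\mathcal D\cup\{\infty\}$ with*
$$\kappa^{-1}e^{-U}\le|\beta|\le e^{-U},\qquad U=\sum_ig(\cdot,\mu_i).\tag{12}$$
*For $N=1$, one can take $\kappa=1$ and*
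$$\beta(s)=\prod_i\frac{\varphi(s)-\varphi(\mu_i)}{\varphi(s)+\overline{\varphi(\mu_i)}}.\tag{13}$$
*The same holds for $\Omega=[-\omega_2,-\omega_1]\cup[\omega_1,\omega_2]$ with $\omega_1>0$, provided the list consists of pairs $\mu,\ \omega_1\omega_2/\mu$ and (13) has one factor per pair.*

*Proof.*

**1.** Extend $y$ by zero. Then $y=f_--f_+$ is its orthogonal decomposition in $H^2(\mathbb C_-)\oplus H^2(\mathbb C_+)$. Conversely, the jump of any $f\in\mathcal K$ vanishes outside $\Omega$ and reproduces $f$ by Cauchy's formula. Integrating $\|y\|^2\le2(\|f_-\|^2+\|f_+\|^2)$ over $\Omega$ gives (11).

**2.** For a stable row $G$, put $[G,f]=\frac1{2\pi}\int_\Omega G(j\nu)y(\nu)\,d\nu$. By (7), $|[G,f]|\le\|f\|_{\mathcal K}\|\tilde G\|_{\mathcal H_2}$. Represent this functional by the Riesz theorem and evaluate it at $G=c/(s-\lambda)$. This gives $Y=(Y_1,\dots,Y_N)$ with $Y_l\in\mathcal H_2^m$ such that $f=\sum_l\eta_l\,(Y_l\circ\varphi)$ on $\mathbb C_-$, and hence on $\mathcal D$.

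Let $\chi_0$ be the outer function on $\mathbb C_+$ with boundary modulus $\min(1,1/\|Y\|)$. Then $\chi_0$ and $\chi_0Y$ are bounded. By (5), $|\eta_l|$ is at most a constant times $|\varphi|^{-1/2}(1+|\varphi|^2)$. So $\chi=(\chi_0\circ\varphi)\,\varphi^2/(1+\varphi)^4$ has the required properties.

**3.** Let $h_1,\dots,h_{N-1}$ be the harmonic measures of the first $N-1$ slits. The periods of their conjugates around these slits form a nonsingular matrix [1, Chapter 6, Section 5]. So there are real numbers $t_l$ for which all conjugate periods of $U+\sum_lt_lh_l$ lie in $2\pi\mathbb Z$. The periods of $U$ matter only modulo $2\pi$, so the $t_l$ can be chosen bounded in terms of $\Omega$. After adding a constant, $V=t_0+\sum_lt_lh_l$ satisfies $0\le V\le\log\kappa$ with $\kappa$ depending only on $\Omega$. Then $e^{-U-V}$ is the modulus of a single-valued holomorphic function.

A factor in (13) has modulus tending to $1$ at $j\Omega$, and its zeros are the roots of $\rho(s)=\rho(\mu_i)$. By the maximum principle, its modulus is $\exp(-\sum_zg(\cdot,z))$, summed over these roots $z$. For $N=1$, the only root is $\mu_i$. In the symmetric two-interval case, $\rho$ is a Möbius function of $s+\omega_1\omega_2/s$, so the roots are $\mu_i$ and $\omega_1\omega_2/\mu_i$. ∎

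Let $\mathcal N_k=\{f\in\mathcal K:[G,f]=0\text{ for all }G\in\mathcal M_k\}$, with $\mathcal N_0=\mathcal K$. Write $f_a$ for the entries of $f$ and $B^{(a)}$ for the columns of $B$. Since $[c(sI-A)^{-1}B,f]=c\sum_af_a(A)B^{(a)}$, Hilbert space duality turns (3) into
$$(cX_kc^*)^{1/2}=\sup_{0\ne f\in\mathcal N_k}\frac{\big|c\sum_af_a(A)B^{(a)}\big|}{\|f\|_{\mathcal K}}.\tag{14}$$
For block data, $\mathcal N_k$ consists of the functions that vanish at $\mu_1,\dots,\mu_k$, counted with multiplicity. For tangential data at distinct points, it is defined by $b_i^*f(\mu_i)=0$ for $i\le k$.

**Theorem 3.** *For block data and every stable system, the following hold.*

1. *Let $0\le k'<k$, and let $\beta$ and $\kappa$ satisfy (12) for $\mu_{k'+1},\dots,\mu_k$. Then*
$$\beta(A)X_{k'}\beta(A)^*\preceq X_k\preceq2\kappa^2\,\beta(A)X_{k'}\beta(A)^*.\tag{15}$$
2. *Let $(A,B,C)$ be minimal, and let $\beta$ be given by Proposition 2 for $\mu_1,\dots,\mu_k$. There are constants $\alpha_1,\alpha_2>0$, independent of $k$ and the points, such that*
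$$\alpha_1\|\beta(A)\|\le\varepsilon_k\le\alpha_2\|\beta(A)\|.$$
*If $A$ is diagonalizable, the same holds with $\|\beta(A)\|$ replaced by $\max_{\lambda}\exp\big(-\sum_{i\le k}g(\lambda,\mu_i)\big)$, where $\lambda$ runs over the eigenvalues of $A$.*

*Proof.*

**1.** By (12), the zeros of $\beta$ are exactly $\mu_{k'+1},\dots,\mu_k$. Also, $|\beta|$ is at most $1$ and is bounded below outside any neighborhood of these zeros. Hence $\mathcal N_k=\beta\mathcal N_{k'}$. On both sides of $j\Omega$, we have $|\beta|\ge1/\kappa$. With (11), this gives
$$\|\beta f\|_{\mathcal K}\le\|f\|_{\mathcal K}\le\sqrt2\,\kappa\,\|\beta f\|_{\mathcal K}.$$
In the numerator of (14), replacing $f$ by $\beta f$ has the same effect as replacing $c$ by $c\beta(A)$. This proves (15).

**2.** By (15) with $k'=0$, the error $\varepsilon_k$ lies between $1$ and $\sqrt2\kappa$ times $\|C(sI-A)^{-1}\beta(A)B\|_\Omega$. The map $M\mapsto\|C(sI-A)^{-1}MB\|_\Omega$ is a norm on the finite-dimensional space of polynomials in $A$. Indeed, if it vanishes, observability gives $MB=0$, and controllability then gives $M=0$. It is therefore equivalent to $\|M\|$. If $A$ is diagonalizable, the spectral radius is also a norm on this space, and (12) gives the last claim. ∎

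### 4.2 Selection of Interpolation Data

Let $\partial\Omega$ be the set of the $2N$ endpoints of $\Omega$. For a sequence $\sigma_1,\sigma_2,\dots$ in $\mathbb C_+$, consider the condition
$$\sum_{i=1}^\infty\frac{\operatorname{dist}(\sigma_i,j\Omega)}{\operatorname{dist}(\sigma_i,j\partial\Omega)^{1/2}}=\infty.\tag{16}$$

**Theorem 4.**

1. *If (16) holds, the block data on these points is complete.*
2. *If (16) fails, then $\inf_k\varepsilon_k>0$ for every stable $H$ that has a pole outside $\{\mu_1,\mu_2,\dots\}$. This holds for block data and for every choice of tangential directions.*
3. *Suppose that (16) holds and the points are distinct. Let the directions $b_i\in\mathbb C^m$ be random. Assume that each $b_i$ lies in any fixed proper subspace with probability zero and is independent of $(b_l)_{l>k_i}$ for some fixed $k_i\ge i$. Then the data is almost surely complete.*

Part 3 covers independent directions with arbitrary densities, as well as independent conjugate pairs. Some restriction on the directions is needed when $m\ge2$, because a constant direction never gives complete data.

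*Proof.* We first express (16) through $g$. The distances in (16) do not change when $\sigma_i$ is replaced by $\mu_i$. If the $\mu_i$ accumulate in $\mathcal D\cup\{\infty\}$, then (16) holds and $\sum_ig(z,\mu_i)=\infty$ for all $z\in\mathcal D$.

Otherwise, $\operatorname{dist}(\mu_i,j\Omega)\to0$. By reflection, a positive harmonic function that vanishes on a straight boundary segment is locally comparable to the distance from that segment. Near an endpoint, we apply this after opening the slit by a square root. Here $\operatorname{Re}\sqrt w$ is comparable to $\operatorname{dist}(w,(-\infty,0])/|w|^{1/2}$. So, for fixed $z$ and large $i$, the value $g(z,\mu_i)$ is comparable to the $i$th term of (16).

Thus $\sum_ig(z,\mu_i)$ diverges everywhere on $\mathcal D$ if (16) holds, and it is finite at every $z\in\mathcal D\setminus\{\mu_i\}$ if (16) fails. We also use the following consequence of the maximum principle. If $\psi$ is bounded and holomorphic on $\mathcal D$ and vanishes at $z_1,\dots,z_k$, counted with multiplicity, then
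$$|\psi|\le\sup|\psi|\cdot\exp\Big(-\sum_{i\le k}g(\cdot,z_i)\Big).\tag{17}$$

**1.** The functions $\beta$ for $\mu_1,\dots,\mu_k$ are bounded by $1$ and tend to zero pointwise as $k\to\infty$. They therefore tend to zero locally uniformly. So $\beta(A)\to0$, and (15) gives $X_k\to0$.

**2.** The space $\mathcal M_k$ of tangential data lies in the block space on the same points, so it suffices to treat block data. Take a minimal realization and a pole $\lambda\notin\{\mu_i\}$. Theorem 3 gives
$$\varepsilon_k\ge\alpha_1|\beta(\lambda)|\ge\frac{\alpha_1}{\kappa}\exp\Big(-\sum_{i=1}^\infty g(\lambda,\mu_i)\Big)>0 .$$

**3.** Let $\mathcal N_\infty=\bigcap_k\mathcal N_k$. If $\mathcal N_\infty=\{0\}$, then $\bigcup_k\mathcal M_k$ is dense in $L^2(\Omega;\mathbb C^{1\times m})$ and the data is complete. We show that this happens almost surely.

Define the tail spaces
$$\mathcal T_i=\{f\in\mathcal K:\ b_l^*f(\mu_l)=0\text{ for all }l>k_i\}\supset\mathcal N_\infty .$$
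Let $Z_i$ be the decreasing limit, as $k\to\infty$, of the Gramian errors of the pair $(\mu_iI,I)$ for the data $(\sigma_l,b_l)_{k_i<l\le k}$. The matrix $Z_i$ is a Borel function of $(b_l)_{l>k_i}$, so it is independent of $b_i$. As in (14),
$$(cZ_ic^*)^{1/2}=\sup\{|cf(\mu_i)|:\ f\in\mathcal T_i,\ \|f\|_{\mathcal K}\le1\}.$$
By Fubini's theorem, almost surely, for every $i$ either $Z_i=0$ or $Z_ib_i\neq0$. Fix such an outcome, and suppose that $\mathcal N_\infty\ne\{0\}$.

Divide a nonzero element of $\mathcal T_i$ by a suitable power of $s-\mu_i$. Since the points are distinct, this gives an element of $\mathcal T_i$ that does not vanish at $\mu_i$. Hence $Z_i\ne0$, so $Z_ib_i\ne0$. Thus for every $i$ there is $f^{(i)}\in\mathcal T_i$ with $b_i^*f^{(i)}(\mu_i)\neq0$.

Let $d\ge1$ be the largest number for which some $m\times d$ matrix $F$ with columns in $\mathcal N_\infty$ has rank $d$ at some point. The space $\mathcal N_\infty$ is invariant under bounded scalar multipliers. By part 2 of Proposition 2, we may therefore take $F$ bounded.

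Suppose that $F(\mu_i)$ has rank $d$. Since $b_i^*F(\mu_i)=0$, the matrix $[F\ \ f^{(i)}]$ has rank $d+1$ at $\mu_i$, and hence near $\mu_i$. Take $\beta$ from (12) for $\mu_1,\dots,\mu_{k_i}$. Then $\beta f^{(i)}\in\mathcal N_\infty$, and $[F\ \ \beta f^{(i)}]$ has rank $d+1$ in a punctured neighborhood of $\mu_i$. This contradicts the choice of $d$.

So every $d\times d$ minor of $F$ vanishes at every $\mu_i$. By (16) and (17), these minors vanish identically, which contradicts the choice of $F$. Hence $\mathcal N_\infty=\{0\}$. ∎

### 4.3 Connection with the ADI Method

In [20], the FLCURE Gramian is recovered from the low-rank ADI factor of the standard Lyapunov equation. One can also apply ADI directly to (1), starting from zero. With the points $\sigma_1,\dots,\sigma_k$, the usual ADI error formula [9] gives
$$X_k^{\rm ADI}=\zeta(A)P_\Omega\zeta(A)^*,\qquad\zeta(s)=\prod_{i\le k}\frac{s-\mu_i}{s-\sigma_i}.$$
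These two approximations differ in general, and FLCURE is never the less accurate one.

**Proposition 3.** *For block data, $X_k\preceq X_k^{\rm ADI}$. If (16) holds, then for every stable system there are numbers $\tau_k\to0$ with $\|X_k\|\le\tau_k\|X_k^{\rm ADI}\|$.*

*Proof.* If $f\in\mathcal N_k$, then $f/\zeta\in\mathcal K$. Its norm equals that of $f$, because $|\zeta|=1$ on $j\mathbb R$. The first claim follows from (14).

Next, take $\beta$ for $\mu_1,\dots,\mu_k$ and put $\psi_k=\beta/\zeta$. This function is holomorphic on $\mathcal D\cup\{\infty\}$, is bounded by $1$ by the maximum principle, and vanishes at $\sigma_1,\dots,\sigma_k$. The domain is symmetric about $j\mathbb R$, so (16) also gives $\sum_ig(\cdot,\sigma_i)=\infty$. By (17), $\psi_k(A)\to0$. Finally, (15) gives $X_k\preceq2\kappa^2\psi_k(A)X_k^{\rm ADI}\psi_k(A)^*$. ∎

## 5 Examples

Both examples are evaluated analytically.

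**Example 1: Size of the bounds.** Let $\Omega=[-1,1]$, $A=-1/\sqrt3$, $A_r=-\sqrt3$, and $B=C=B_r=1$. For $a>0$, we have $\mathscr F(-a)=\frac1\pi\arctan\frac1a$. So $\varphi(A)=e^{j\pi/3}$ and $\varphi(A_r)=e^{j\pi/6}$. Direct calculation gives
$$P_\Omega=\frac{\sqrt3}3,\quad X=\frac{5\sqrt3}{96},\quad|\beta(A)|^2=1-\frac{\sqrt3}2,\quad\tilde X=\frac34|\beta(A)|^2,\quad\delta=\frac{3-\sqrt3}9 .$$
The table compares the rounded values with the bounds. For comparison, $X^{\rm ADI}/P_\Omega=0.25$.

| Quantity | Lower bound | Value | Upper bound |
|---|---|---|---|
| $X/\tilde X$, bounds from (8) | 0.877 | 0.898 | 0.930 |
| $X/P_\Omega$, bounds from (15) | 0.134 | 0.156 | 0.268 |

**Example 2: Monotone decay without convergence.** Let $H(s)=1/(s+2)$ and $\sigma_i=1/i^2$.

For $\Omega=[-1,1]$, the terms of (16) are at most $1/i^2$. The error of FLCURE therefore decreases to a positive limit. So the statement in [20] that the approximate Gramians approach $P_\Omega$ for any interpolation points holds as a statement of monotonicity, but not of convergence. For the points $\sigma_i=j+1/i^2$, which approach an endpoint, the terms equal $1/i$ and the error does tend to zero.

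For $\Omega=[-2,-1]\cup[1,2]$ and $\sigma_i=1/i^2$, we have $g(-2,\mu_i)\to g(-2,0)>0$. By Theorem 3, FLCURE converges geometrically. ADI applied to (1) with the same points does not converge to $P_\Omega$, since $\prod_i\frac{2-i^{-2}}{2+i^{-2}}>0$.

## 6 Conclusion

For stable systems and finitely many bounded frequency intervals, the error of FLPORK agrees within the sharp factor $\sqrt2$ with the error of PORK for the system (6). The two errors are asymptotically equal whenever the nested data is complete. The series (16) decides completeness for block data and for generic tangential directions at distinct points. Evaluating the bounds requires functions of $A$, and we have not addressed how to do this cheaply for large systems.
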